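\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float,hyperref}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Subexponential-Time Recovery for Complete Dictionary Learning\\ and Planted Sparse Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the sparse rows of $X$ from $Y=AX$, where $A$ is an unknown invertible $n\times n$ matrix and each row of $X\in\R^{n\times N}$ is either Gaussian or Bernoulli--Gaussian with density $k/n$. The model contains complete dictionary learning and the planted sparse vector problem. When $k\gg\sqrt n$, nearly linearly many samples determine the answer, but no polynomial-time algorithm is known with substantially fewer than $k^2$ samples. We give a tradeoff between runtime and sample size across this whole range. For every fixed $\delta>0$, all $\sqrt n\le k\le n/2$ and all $N\ge n^{1+\delta}$, our algorithm recovers every sparse row exactly in time $\exp(n^\delta\max\{1,k^2/N\})\poly(N)$. The previous exponent was $n^2/N$, for approximate recovery of a single planted vector. Already with one sparse row, polynomials of degree $o(k^2/N)$ cannot distinguish the model from noise, so the exponent matches the low-degree prediction up to the factor $n^\delta$. We also recover the dictionary from $O(n\log n)$ samples in time $\exp(\widetilde O(k^2/n))$. Both algorithms begin by searching over signed sums of a few samples and end by counting exact zeros.
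\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sparse Coding Model}
A basic task in representation learning is to find a basis in which the data are sparse. \citet{SWW} introduced the standard average-case formulation,
\begin{equation}\label{eq:model}
Y=AX,\qquad A\in\R^{n\times n}\text{ invertible},\qquad X\in\R^{n\times N}.
\end{equation}
The columns of $Y$ are the samples and $A$ is the dictionary. Each entry of $X$ is a standard Gaussian with probability $\theta$ and zero otherwise, so a sample uses about $k=\theta n$ columns of $A$. Recovering $A$ and $X$ is called \textit{complete dictionary learning}. Since $X$ and $Y$ have the same row space, it amounts to finding the sparse vectors in an $n$-dimensional subspace of $\R^N$. If one row of $X$ is sparse and the others are Gaussian, we obtain the \textit{planted sparse vector} problem. For $k\ge\sqrt n$, both problems are information-theoretically solvable from $O(n\log n)$ samples.

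\subsection{The Polynomial-Time Approach}
\paragraph{Dictionary Learning.} The linear programming method of \citet{SWW} works for $k\lesssim\sqrt n$, and a variant needs only $O(n\log n)$ samples there \citep{Ada,BN}. Larger $k$ can be handled by nonconvex optimization \citep{SQW,Zhai}, by sum-of-squares \citep{BKS15} and, for random dictionaries, by spectral methods \citep{NW}. These guarantees require polynomially more samples than the information-theoretic limit.

\paragraph{Planted Sparse Vectors.} Following \citet{DH}, \citet{BKS14} and \citet{HSSS}, \citet{MW} located the polynomial-time threshold at $N\approx k^2$, up to logarithmic factors. A spectral method succeeds above it, and low-degree polynomials fail below it. Lattice reduction goes below this threshold when the nonzero entries are discrete \citep{ZSWB,DK}, but it is not known to help when they are Gaussian.

\subsection{Beyond Polynomial Time: Search Algorithms}
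For sparse PCA \citep{DKWB} and tensor PCA \citep{WEM,Has}, there are subexponential algorithms that match the low-degree prediction throughout the hard regime. We ask for the corresponding result in model \eqref{eq:model}.
\begin{center}
\textit{How much time does it take to recover the sparse rows when $n\ll N\ll k^2$?}
\end{center}
Guessing $n-1$ zeros of a row takes time $\exp(\Theta(k))$. The closest earlier work is that of \citet{GHR}, who approximately recover a single planted vector in time $\exp(\widetilde O(n^2/N))$. They do not need the planted vector to be random. However, their exponent does not decrease with the sparsity, so it is still $n^2/k^2$ at the polynomial-time threshold. Their model also requires the rest of the subspace to be Gaussian, which excludes dictionary learning.

\paragraph{Our Contribution.} We obtain the exponent $k^2/N$, up to a factor $n^\delta$. Recovery is exact, $A$ is an arbitrary invertible matrix, and any number of rows may be sparse. A low-degree calculation shows that the same exponent is needed when one row is sparse.

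The algorithm applies $l\approx k^2/N$ independent estimates of the fourth cumulant to disjoint pairs of indices of a tensor of order $2l$, and then symmetrizes. Each estimate uses about $k^2/l^2$ samples and is mostly noise. Symmetrization preserves the signal, while it divides the noise energy by about $l$ per index. For small $\theta$, this gain does not make the noise small in the Euclidean norm. We therefore use a norm that discounts indices occurring only once, and we design a rounding step that sees the tensor through this norm.

\paragraph{Related Techniques.} Searching over sign vectors of limited support is due to \citet{DKWB}; \citet{DFW} carried this search over to sparse, non-Gaussian noise. \citet{ABGM} used a different kind of limited enumeration for dictionary learning. Working in the symmetric tensor space follows \citet{Has} and is closely related to the Kikuchi hierarchy of \citet{WEM}. The linear program and the sparsity test in Section \ref{sec:signed} come from \citet{SWW}, and we prove the versions that we need. Section \ref{sec:low} follows the calculation of \citet{MW}, keeping track of the degree.

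\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Transposes and tensor contractions involve no complex conjugation. The operator $\Sym_j$ averages a tensor over all permutations of its first $j$ indices. The positive constants $c,C$ may change from line to line and depend at most on $\delta$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The notation $\widetilde O$ hides powers of $\log n$.

\section{Model Setup}

\subsection{The Coefficients}
\begin{assumption}[Sparse and Gaussian Rows]\label{ass:rows}
There is an unknown set $\cS\subseteq[n]$ such that $X_{bs}=\sqrt{\beta_{bs}}\,G_{bs}$, where $G_{bs}\sim N(0,1)$, $\beta_{bs}\sim\mathrm{Ber}(\theta)$ for $b\in\cS$, and $\beta_{bs}=\theta$ for $b\notin\cS$. All these variables are independent.
\end{assumption}

\begin{assumption}[Sparsity Range]\label{ass:range}
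The parameter $k=\theta n$ is known and satisfies $\sqrt n\le k\le n/2$.
\end{assumption}

\subsection{The Model}
We observe $Y=AX$ for a fixed, unknown, invertible $A$. Assumptions \ref{ass:rows} and \ref{ass:range} hold throughout. We write $x_s$ and $y_s$ for the columns of $X$ and $Y$, and $X_a$ for row $a$ of $X$. Dictionary learning is the case $\cS=[n]$. The planted sparse vector problem is the case $|\cS|=1$.

\subsection{The Tasks}
\paragraph{Exact Recovery.} An algorithm achieves exact recovery if w.h.p.\ it outputs one nonzero multiple of each row $X_a$ with $a\in\cS$, and nothing else. When $\cS=[n]$, solving $Y=AX$ then gives $A$ up to the order and scale of its columns. Runtime is measured in real arithmetic operations. A singular value decomposition or a linear program is charged a polynomial in its dimensions.

\paragraph{Distinguishability.} Let $\mathbb P$ and $\mathbb Q$ be the laws of $Y$ when $|\cS|=1$ and when $\cS=\emptyset$, with $A$ a uniformly random orthogonal matrix. The degree-$D$ advantage is
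\[
\mathrm{Adv}_{\le D}=\sup_{\deg f\le D}\frac{\E_{\mathbb P}f}{\sqrt{\E_{\mathbb Q}f^2}}.
\]
A bound $\mathrm{Adv}_{\le D}=1+o(1)$ is standard evidence that testing takes time $\exp(D/\mathrm{polylog}(n))$ \citep{KWB}.

\section{Main Results}

\subsection{Recovery}
\paragraph{Recovery Algorithms (Informal).} Both algorithms list guesses for a column of $A$. A linear program turns each guess into a candidate row, and a count of its zeros decides whether to keep it.
\begin{itemize}
\item \textit{Signed Search} (Algorithm \ref{alg:signed}) guesses all signed sums of about $k^2/n$ samples.
\item \textit{Symmetrized Search} (Algorithm \ref{alg:sym}) guesses only about $k^2/N$ samples, and improves each guess through a constant number of rounds in the symmetric tensor space.
\end{itemize}

\begin{theorem}[Exact Recovery by Symmetrized Search]\label{thm:main}
Fix $\delta\in(0,1)$ and let $N\ge n^{1+\delta}$. There is an algorithm that achieves exact recovery, for every $\cS$ and every invertible $A$, in time
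\[
\exp\Big(n^\delta\max\Big\{1,\frac{k^2}{N}\Big\}\Big)\poly(N).
\]
\end{theorem}

\begin{theorem}[Exact Recovery by Signed Search]\label{thm:signed}
There is an absolute constant $C$ such that, for $N\ge Cn\log n$, every $\cS$ and every invertible $A$, Algorithm \ref{alg:signed} achieves exact recovery in time $\exp\big(C(k^2/n+\log n)\log n\big)\poly(N)$.
\end{theorem}

The proofs are in Sections \ref{sec:sym} and \ref{sec:signed}, respectively.

\subsection{Distinguishability}
\begin{theorem}[Low-Degree Impossibility]\label{thm:low}
If $N\ge n$ and $D=o(k^2/N)$, then $\mathrm{Adv}_{\le D}^2=1+O(DN/k^2)=1+o(1)$.
\end{theorem}

Under $\mathbb Q$, a nonzero vector in the row space of $Y$ almost surely has fewer than $n$ zeros. For $N\ge3n$, any algorithm that recovers the planted vector therefore also distinguishes $\mathbb P$ from $\mathbb Q$.

\begin{remark}
Theorem \ref{thm:low} is a statement about polynomials, not about all algorithms. It concerns one sparse row, and thus the model in which $\cS$ is arbitrary. We do not prove a separate lower bound for $\cS=[n]$.
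\end{remark}

\subsection{Interpretation of Main Results}
Table \ref{tab} compares the exponents. The new one is smaller than $n^2/N$ by the factor $\theta^2$. It decreases from $k^2/n$ at the information-theoretic limit to $1$ at $N=k^2$. Because of the factor $n^\delta$, Theorem \ref{thm:main} does not claim polynomial time at that endpoint.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}\hline
Method & Sparse rows & $\log(\text{time})$ & $k=n^{3/4}$, $N=n^{5/4}$\\\hline
Guessing zeros & any number & $k$ & $n^{3/4}$\\
\citet{GHR} & one & $n^2/N$ & $n^{3/4}$\\
Signed Search & any number & $k^2/n$ & $n^{1/2}$\\
Symmetrized Search & any number & $k^2/N$ & $n^{1/4}$\\\hline
Low-degree prediction & one & $k^2/N$ & $n^{1/4}$\\\hline
\end{tabular}
\caption{Runtime exponents for $n\ll N\ll k^2$, up to factors of $n^\delta$.}\label{tab}
\end{table}

\section{Signed Search}\label{sec:signed}

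\subsection{Main Results}
For a set $\mathcal B$ of samples and a nonzero $r\in\R^n$, consider the linear program
\begin{equation}\label{eq:LP}
\min_{u\in\R^n}\ \sum_{s\in\mathcal B}|\langle u,y_s\rangle|\quad\text{subject to}\quad\langle u,r\rangle=1 .
\end{equation}
Its \textit{candidate} is the row $u^TY\in\R^N$, where $u$ is a minimizer. A candidate passes the \textit{zero test} if it has at most $1.25\,\theta N$ nonzero entries.

\begin{algorithm}[H]
\caption{Exact Recovery by Signed Search}\label{alg:signed}
\begin{algorithmic}
\STATE Inputs: $Y$ and $k$. Set $L=\lceil C_2(k^2/n+\log n)\rceil$.
\STATE 1. Form $\lceil2\log_2n\rceil$ disjoint blocks of $C_1n$ samples.
\STATE 2. In each block, solve \eqref{eq:LP} for every signed sum $r$ of $L$ of its samples.
\STATE \textbf{Output:} the candidates that pass the zero test, with proportional copies removed.
\end{algorithmic}
\end{algorithm}

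The zero test allows us to try arbitrarily many guesses without accepting a wrong one. We prove this in Appendix \ref{app:zero}.

\begin{lemma}[Zero Test]\label{lem:zero}
Let $N\ge n\log n$. W.h.p., simultaneously for all $z\ne0$, the row $z^TX$ is nonzero, and it passes the zero test exactly when $z$ is a multiple of some $e_a$ with $a\in\cS$.
\end{lemma}

\begin{lemma}[Accuracy Needed by the Linear Program]\label{lem:LP}
There are absolute constants $c_1,C$ with the following property. Fix $a\in\cS$ and a set $\mathcal B$ of $N_1\ge Cn$ samples. With probability at least $0.9$, the candidate of \eqref{eq:LP} is a nonzero multiple of $X_a$ for every $r$ proportional to a vector $A(e_a+v^0)$ with
\[
v^0_a=0,\qquad \|v^0\|_\infty\le c_1,\qquad\|v^0\|\le c_1/\sqrt\theta .
\]
\end{lemma}

\subsection{Linear Program Proof}
\begin{proof}[Proof of Lemma \ref{lem:LP}]
Put $\cN(v)=\E|\langle v,x_1\rangle|$ and $\|g\|_\sharp=\max\{\|g\|_\infty/\theta,\|g\|/\sqrt\theta\}$. We first show that
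\begin{equation}\label{eq:dual}
|\langle g,v\rangle|\le C\|g\|_\sharp\,\cN(v).
\end{equation}
We have $\cN(v)=\sqrt{2/\pi}\,\E(\sum_b\beta_{b1}v_b^2)^{1/2}$. By Jensen's inequality, we may take every $\beta_{b1}$ to be Bernoulli. Let $v'$ consist of the $\lceil1/\theta\rceil$ entries of $v$ of largest magnitude, and let $v''=v-v'$. The $i$-th largest entry is the first active one with probability $\theta(1-\theta)^{i-1}$, so $\cN(v)\ge c\theta\|v'\|_1$. Also $\|v''\|_\infty\le\theta\|v'\|_1$. If $\sqrt\theta\|v''\|\ge\|v''\|_\infty$, then $Z=\sum_b\beta_{b1}(v''_b)^2$ satisfies $\E Z^2\le2(\E Z)^2$, and Paley--Zygmund gives $\cN(v)\ge c\sqrt\theta\|v''\|$. In either case $\theta\|v'\|_1+\sqrt\theta\|v''\|\le C\cN(v)$, which implies \eqref{eq:dual}.

Now substitute $z=A^Tu$ and rescale $r$. The feasible points are $z=(1-\langle v^0,v\rangle)e_a+v$ with $v_a=0$. Condition on row $a$, and set $\mathcal B_0=\{s\in\mathcal B:X_{as}=0\}$ and $\Lambda=\sum_{s\in\mathcal B}|X_{as}|$. W.h.p.\ $|\mathcal B_0|\ge0.4N_1$ and $\Lambda\le\theta N_1$. Let $g$ be $\sum_{s\in\mathcal B}\sgn(X_{as})x_s$ with coordinate $a$ set to zero. Then
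\[
\sum_{s\in\mathcal B}|\langle z,x_s\rangle|\ge(1-\langle v^0,v\rangle)\Lambda+\langle g,v\rangle+\sum_{s\in\mathcal B_0}|\langle v,x_s\rangle| .
\]
Given the $\beta$'s, the coordinates of $g$ are centered Gaussians. Hence $\E\|g\|\le\sqrt{\theta nN_1}$ and $\E\|g\|_\infty\le C\sqrt{\theta N_1\log n}$, so $\E\|g\|_\sharp\le C\sqrt{nN_1}$. The same bound holds for a randomly signed sum over $\mathcal B_0$. Symmetrization, the contraction principle \citep[Theorem 4.12]{LT} and \eqref{eq:dual} therefore give
\[
\E\sup_{v_a=0,\ \cN(v)=1}\Big|\sum_{s\in\mathcal B_0}\big(|\langle v,x_s\rangle|-1\big)\Big|\le C\sqrt{nN_1}.
\]
By Markov's inequality and \eqref{eq:dual}, with probability at least $0.9$ every feasible $z$ has objective value at least
\[
\Lambda+\cN(v)\big(0.4N_1-C\sqrt{nN_1}-Cc_1N_1\big).
\]
For small $c_1$ and large $N_1/n$ the bracket is positive. The point $z=e_a$ has value $\Lambda$, so it is the unique minimizer.
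\end{proof}

\subsection{Signed Search Recovery Proof}
\begin{proof}[Proof of Theorem \ref{thm:signed}]
Fix $a\in\cS$ and a block. If $C_1$ is large compared with $C_2$, the block contains w.h.p.\ at least $L$ samples with $X_{as}\neq0$. Let $w$ be the sum of $\sgn(X_{as})x_s$ over the first $L$ of them, and put $w'=w-w_ae_a$. W.h.p.\ $w_a\ge L/2$ and $\|w'\|_\infty\le2\sqrt{L\log n}$. With probability at least $0.9$, also $\|w'\|^2\le10Lk$. For large $C_2$, the vector $v^0=w'/w_a$ then meets the conditions of Lemma \ref{lem:LP}. The search tries $r=Aw$, so each block finds $X_a$ with probability at least $1/2$. The blocks are independent, and a union bound shows that all sparse rows are found with probability at least $1-1/n$. Lemma \ref{lem:zero} removes every other candidate. Each block requires at most $(2C_1n)^L$ linear programs.
\end{proof}

\section{Symmetrized Search}\label{sec:sym}

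\subsection{Main Results}
We may assume $N\le n^3$, since any further samples can be kept for the zero test. Set
\[
\tau=\lceil n^{\delta/20}\rceil,\quad R=\Big\lceil\frac{20}\delta\Big\rceil,\quad l=\Big\lceil\tau^{10}\max\Big\{1,\frac{k^2}N\Big\}\Big\rceil,\quad m=\Big\lceil\frac{\tau^6k^2}{l^2}\Big\rceil,\quad N_1=\Big\lfloor\frac N{5\tau}\Big\rfloor,\quad\chi=\frac\tau{N_1}.
\]
If $l>k^2/n$, then Theorem \ref{thm:signed} already implies Theorem \ref{thm:main}. We therefore assume $l\le k^2/n$. For large $n$, the parameters satisfy
\begin{equation}\label{eq:par}
\tau^2\le l\le\theta k,\quad m\ge\tau^6\theta^{-2},\quad\tau^6n\chi\le1,\quad\chi k^2\le l,\quad l\chi\le\theta/\tau,\quad2R\tau lm\le N_1 .
\end{equation}

A \textit{complex sample} is $\xi=y+\mathrm iy'$, where $y,y'$ are two samples. A \textit{gate} is the following linear map on $n\times n$ matrices, built from $m$ complex samples:
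\[
\cG(M)=\frac1{6\theta(1-\theta)m}\sum_{s=1}^m(\xi_s^TM\xi_s)\,\xi_s\xi_s^T .
\]
We regard a gate as acting on two indices of a tensor. A \textit{seed} is a signed average of $\tau$ samples. For $z\in\mathbb C$, let $\clip(z)=z/\max\{1,|z|\}$.

\begin{algorithm}[H]
\caption{Exact Recovery by Symmetrized Search}\label{alg:sym}
\begin{algorithmic}
\STATE Inputs: $Y$, $k$ and $\delta$. Form $\tau$ disjoint blocks, each with five parts of $N_1$ samples.
\FOR{each block}
\STATE 1. Compute $\widehat\Sigma=(\theta N_1)^{-1}\sum y_sy_s^T$ on part 1. Work with $\widehat\Sigma^{-1/2}Y$ in place of $Y$.
\STATE 2. From part 3, build $\tau$ gates for every $(t,j)\in[R]\times[l]$, all on disjoint samples.
\STATE 3. From part 4, form $l$ disjoint batches of $m$ complex samples. Pair part 5 into complex samples.
\FOR{every choice of seeds $w_1,\dots,w_{2l}$ from part 2, of one gate $\cG_{tj}$ for each $(t,j)$, and of one \textit{probe} $\xi_j$ from each batch $j\in[l]$}
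\STATE $\psi\gets\Sym_{2l}(w_1\otimes\dots\otimes w_{2l})$.
\STATE For $t=1,\dots,R$: \ $\psi\gets\Sym_{2l}(\cG_{t1}\otimes\dots\otimes\cG_{tl})\psi$.
\STATE $M\gets\psi(\cdot,\cdot,\xi_2,\xi_2,\dots,\xi_l,\xi_l)$, and then $M\gets M/(\xi_1^TM\xi_1)$.
\STATE $K\gets$ the average of $\overline{\clip(\xi^TM\xi)}\,\xi\xi^T$ over part 5.
\STATE Solve \eqref{eq:LP} on part 2, with $r$ the real and then the imaginary part of a top left singular vector of $K$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the candidates that pass the zero test, with proportional copies removed.
\end{algorithmic}
\end{algorithm}

Choices that lead to division by zero or to $r=0$ are skipped.

\begin{remark}
There are at most $(2N_1)^{2l\tau}\tau^{Rl}m^l$ choices per block, and each costs $n^{O(l)}$ operations. The total is $\exp(O(l\tau\log n))$, which is within the bound of Theorem \ref{thm:main}.
\end{remark}

By Lemma \ref{lem:zero}, each sparse row needs only one successful choice, and the analysis may use knowledge of $X$ to find it. From now on we fix $a\in\cS$ and one block.

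\subsection{Whitening and Moments}
We use two standard inequalities.

\begin{fact}[{\citealp[Theorem I]{Tro}}]\label{fact:tropp}
Let $S_i$ be independent centered complex $n\times n$ matrices, and let $v=\max\{\|\sum\E S_iS_i^*\|,\|\sum\E S_i^*S_i\|\}$. Then $(\E\|\sum S_i\|^2)^{1/2}\le C\sqrt{v\log n}+C(\E\max_i\|S_i\|^2)^{1/2}\log n$.
\end{fact}

\begin{fact}[{Bonami; see \citealp[Chapter 9]{OD}}]\label{fact:bonami}
A complex polynomial $f$ of degree at most $4$ in independent uniform signs satisfies $\E|f|^{2q}\le C_q(\E|f|^2)^q$ for every integer $q\ge1$.
\end{fact}

A whitened sample equals $Bx$, where $B=\widehat\Sigma^{-1/2}A$. Put $\Gamma=B^TB$. Let $H$ be the off-diagonal part of $\Gamma$, with columns $h_b$. Appendix \ref{app:white} proves the following.

\begin{lemma}[Whitening]\label{lem:white}
W.h.p.\ $\|\Gamma-I\|=o(1)$, $\|H\|^2\le n\chi$ and $\max_{b,c}H_{bc}^2\le\chi$.
\end{lemma}

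We condition on part 1 and assume these bounds. A complex sample is $\xi=B\zeta$ with $\zeta=x+\mathrm ix'$. The coordinates of $\zeta$ are independent, and they satisfy
\[
\E|\zeta_b|^2=2\theta,\qquad\E|\zeta_b|^{2q}\le C_q\theta,\qquad\E\zeta_b^4=6\theta(1-\theta)\mathbf 1_{b\in\cS}.
\]
The law of $\zeta_b$ is invariant under multiplication by $\mathrm i$. We may therefore write it as an independent uniform \textit{phase} in $\{\pm1,\pm\mathrm i\}$ times a copy of itself. A phase is a linear function of two uniform signs, so Fact \ref{fact:bonami} applies to polynomials in the phases.

Let $\widehat T=(6\theta(1-\theta)m)^{-1}\sum_s\zeta_s^{\otimes4}$ be the tensor of a gate. Its mean is $\sum_{b\in\cS}e_b^{\otimes4}$. By phase invariance, two different monomials of degree four are orthogonal unless they are $\zeta_b^4$ and $\zeta_c^4$, and those two are independent. Thus entries of $\widehat T$ indexed by different multisets are uncorrelated, and
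\begin{equation}\label{eq:var}
\mathrm{Var}(\widehat T_{cduv})\le\frac Cm\,\theta^{|\{c,d,u,v\}|-2}.
\end{equation}

For the analysis we replace each tensor $\psi$ by $(B^T)^{\otimes2l}\psi$. In these coordinates a seed $Bw$ becomes $\Gamma w$, contraction with $\xi$ becomes contraction with $\zeta$, and a gate becomes
\[
M\mapsto\sum_{c,d,u,v}\widehat T_{cduv}\,M_{uv}\,(\Gamma e_c)(\Gamma e_d)^T .
\]

\subsection{A Weighted Norm for Sparse Noise}
For a tuple $I$ of indices in $[n]$, let $s_1(I)$ be the number of values that occur exactly once, and $s_2(I)$ the number that occur more than once. Let $J(I)$ be the number of positions whose value differs from $a$. For $\lambda\in[l/k,1]$, define
\[
V(I)=(\lambda\sqrt\theta)^{s_1(I)}\lambda^{2s_2(I)},\qquad\|\Phi\|_{(\lambda)}^2=\sum_IV(I)\,\tau^{J(I)}|\Phi_I|^2 .
\]
We start at $\lambda=l/k$. Each round lets us increase $\lambda$ by a factor $\tau$, until it reaches $1$.

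Appending a value $c$ to a tuple $O$ multiplies $V$ by a factor $\gamma_O(c)$. This factor is $\lambda\sqrt\theta$, $\lambda/\sqrt\theta$ or $1$, according to whether the multiplicity $\mu_O(c)$ of $c$ in $O$ is $0$, $1$ or larger. If $O$ has length at most $2l$, then
\begin{align}
&\lambda\sqrt\theta\le\gamma_O(c)\le\max\{\lambda/\sqrt\theta,1\}\le n\lambda\sqrt\theta/l,\label{eq:w1}\\
&\sum_c(\mu_O(c)+1)\gamma_O(c)\le n\lambda\sqrt\theta+4l\lambda/\sqrt\theta+4l\le9n\lambda\sqrt\theta,\label{eq:w2}\\
&\sum_c(\mu_O(c)+1)(\mu_O(c)+2)\frac{V(O,c,c)}{V(O)}\le2n\lambda^2+12l\lambda/\sqrt\theta+12l^2\le26k^2\lambda^2,\label{eq:w3}\\
&V(O,u,v)\ge\lambda^2\theta^{|\{u,v\}|-1}V(O).\label{eq:w4}
\end{align}
These use only $l\le\lambda k\le k$ and $n\le k^2$.

Within a round, we apply the gates one at a time and symmetrize as we go. If $\cG_j$ acts on positions $2j-1$ and $2j$, then
\[
\Sym_{2l}(\cG_1\otimes\dots\otimes\cG_l)=\Sym_{2l}\cG_l\,\Sym_{2l-2}\cG_{l-1}\cdots\Sym_2\cG_1 .
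\]
Let $D_j(I)$ be the number of distinct values in the first $2j$ positions of $I$. The intermediate norms are
\[
W_j(I)=V(I)\,\tau^{J(I)+2D_j(I)},\qquad\|\Phi\|_{(\lambda,j)}^2=\sum_IW_j(I)|\Phi_I|^2 .
\]
Thus $\|\Phi\|_{(\lambda,0)}=\|\Phi\|_{(\lambda)}$, and $\|\Phi\|_{(\lambda,l)}\ge\|\Phi\|_{(\lambda')}$ for $\lambda'=\min\{1,\tau\lambda\}$. Since $W_j$ is invariant under permutations of the first $2j$ positions, $\Sym_{2j}$ is an orthogonal projection for $\|\cdot\|_{(\lambda,j)}$.

\subsection{Second Moment Control}
\begin{lemma}[One Gate]\label{lem:gate}
Let $\lambda\in[l/k,1]$ and $j\in[l]$. Let $\Phi$ be a fixed tensor of order $2l$ that is symmetric in its first $2j-2$ indices. Then
\[
\E\|\Sym_{2j}\cG_j\Phi\|_{(\lambda,j)}^2\le C(l/j)^2\,\|\Phi\|_{(\lambda,j-1)}^2 .
\]
\end{lemma}

\begin{proof}
Write a tuple as $(P,u,v,Q)$, where $P$ has length $2j-2$, and put $O=(P,Q)$. Replacing $(u,v)$ by $(c,d)$ and moving to stage $j$ raises each of $J$ and $D$ by at most two. Therefore
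\begin{equation}\label{eq:ratio}
\frac{W_j(P,c,d,Q)}{W_{j-1}(P,u,v,Q)}\le\tau^6\,\frac{V(O,c,d)}{V(O,u,v)} .
\end{equation}
Let $F$ be a tensor indexed by $(P,Q)$ and symmetric in $P$. Write $[F;y,y']$ for the result of inserting the vectors $y,y'$ at positions $2j-1,2j$ and applying $\Sym_{2j}$. Put $T_F(y,y')=\|[F;y,y']\|_{(\lambda,j)}^2$, which is symmetric in $y$ and $y'$. Comparing the numbers of rearrangements of $P$ and of $(P,c,d)$ gives
\begin{equation}\label{eq:polya}
T_F(e_c,e_d)=\sum_{P,Q}|F_{PQ}|^2\,W_j(P,c,d,Q)\,\frac{(\mu_P(c)+1)(\mu_{(P,c)}(d)+1)}{(2j-1)\,2j}.
\end{equation}
We also have
\begin{align}
\sum_cT_F(\Gamma e_c,y)&\le4\sum_cT_F(e_c,y),\label{eq:a}\\
T_F(\Gamma e_b,y)&\le8\,T_F(e_b,y)+4l\chi\sum_cT_F(e_c,y).\label{eq:b}
\end{align}
Inequality \eqref{eq:a} holds because $T_F(\cdot,y)$ is a positive semidefinite form and $\|\Gamma\|\le2$. For \eqref{eq:b}, write $\Gamma e_b=\Gamma_{bb}e_b+h_b$. An entry of $[F;e_c,y]$ vanishes unless $c$ occurs in its index, so Cauchy--Schwarz over at most $2l$ terms gives $T_F(h_b,y)\le2l\chi\sum_cT_F(e_c,y)$.

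Let $\Phi^{uv}$ be the slice of $\Phi$ with $(u,v)$ at positions $2j-1,2j$. We bound the fluctuation and the mean of $\Sym_{2j}\cG_j\Phi$ separately.

\medskip\noindent\textit{Fluctuation.} A multiset of size four has at most $24$ orderings. By \eqref{eq:var} and uncorrelatedness, the expected squared norm of the fluctuation is at most $\frac Cm\sum_{u,v}\theta^{|U|-2}Z_{uv}(\Gamma)$. Here $U=\{u,v\}$ and, with $T=T_{\Phi^{uv}}$,
\[
Z_{uv}(\Gamma)=\theta^2\sum_{c,d}T(\Gamma e_c,\Gamma e_d)+\theta\sum_cT(\Gamma e_c,\Gamma e_c)+\theta\sum_{c\in U}\sum_dT(\Gamma e_c,\Gamma e_d)+\sum_{c,d\in U}T(\Gamma e_c,\Gamma e_d).
\]
We remove the copies of $\Gamma$ one at a time. We use \eqref{eq:a} when the index ranges over $[n]$ and occurs in only one argument, and \eqref{eq:b} otherwise. Since $l\chi\le\theta$, each new sum created by \eqref{eq:b} carries a factor $\theta$. This gives $Z_{uv}(\Gamma)\le CZ_{uv}(I)$.

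Expand $\theta^{|U|-2}Z_{uv}(I)$ using \eqref{eq:polya} and \eqref{eq:ratio}, and note that $\mu_P\le\mu_O$. The coefficient of $\tau^6W_{j-1}(P,u,v,Q)|\Phi_{PuvQ}|^2$ is bounded as follows.
\begin{itemize}
\item By \eqref{eq:w2}, \eqref{eq:w3} and \eqref{eq:w4}, the first two sums contribute at most
\[
\frac{\theta^2(9n\lambda\sqrt\theta)^2+26\,\theta k^2\lambda^2}{\theta\lambda^2j^2}\le\frac{Ck^2}{j^2}.
\]
\item In the third sum take $c=u$, the case $c=v$ being the same. Then $V(O,u,d)/V(O,u,v)=\gamma_{(O,u)}(d)/\gamma_{(O,u)}(v)$ and $\mu_P(u)+1\le2j-1$. By \eqref{eq:w1} and \eqref{eq:w2}, the contribution is at most $Cn/j$.
\item The fourth sum contributes at most $1/\theta\le n/l$ if $u=v$. By \eqref{eq:w1}, it contributes at most $4n/l$ if $u\ne v$.
\end{itemize}
Since $nj\le nl\le k^2$, the total is at most $Ck^2/j^2$. The fluctuation thus has expected squared norm at most
\[
\frac{C\tau^6k^2}{mj^2}\,\|\Phi\|^2_{(\lambda,j-1)}\le C(l/j)^2\,\|\Phi\|^2_{(\lambda,j-1)}.
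\]

\noindent\textit{Mean.} The mean equals
\[
\sum_{b\in\cS}\Gamma_{bb}^2[\Phi^{bb};e_b,e_b]+2\sum_{b\in\cS}\Gamma_{bb}[\Phi^{bb};e_b,h_b]+\sum_{b\in\cS}[\Phi^{bb};h_b,h_b].
\]
For each sum we bound the ratio of its squared norm to $\|\Phi\|_{(\lambda,j-1)}^2$.

In the first sum, split $\Phi^{bb}$ according to whether $b$ occurs in $P$. If it does, then $W_j(P,b,b,Q)=W_{j-1}(P,b,b,Q)$. As $\Sym_{2j}$ is a projection, this part has ratio at most $C$. If it does not, the weight grows by $\tau^2$. In that part, an output entry involves only those $b$ that occur exactly twice in its first $2j$ positions, and there are at most $j$ of them. Cauchy--Schwarz and \eqref{eq:polya} bound the ratio by
\[
C\tau^2\cdot j\cdot\frac2{(2j-1)2j}\le\frac{Cl}j .
\]

For the other two sums, drop the projection and fix $(P,Q)$. Put $\varphi_b=\Phi_{PbbQ}\mathbf 1_{b\in\cS}$. The $(b,d)$ entry of the second sum is $2\Gamma_{bb}\varphi_bH_{db}$. By \eqref{eq:ratio}, \eqref{eq:w1} and \eqref{eq:w2}, its ratio is at most
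\[
C\tau^6\chi\max_b\sum_d\frac{\gamma_{(O,b)}(d)}{\gamma_{(O,b)}(b)}\le C\tau^6n\chi\le C .
\]
The third sum is the matrix $H\diag(\varphi)H$, whose squared Frobenius norm is at most $(n\chi)^2\|\varphi\|^2$. Its rows indexed by values in $O$ have squared norm at most $2l\chi\cdot n\chi\|\varphi\|^2$ in total, and so do the corresponding columns. If neither $c$ nor $d$ occurs in $O$, then $V(O,c,d)\le\lambda^2V(O)$. In all cases
\[
V(O,c,d)\le\max\{\lambda^2/\theta,1\}V(O)\le(k/l)^2\lambda^2V(O).
\]
By \eqref{eq:w4} and \eqref{eq:par}, the ratio is at most $\tau^6\big((n\chi)^2+4n\chi\cdot\chi k^2/l\big)\le5$.
\end{proof}

An \textit{aligned seed} is $w=\tau^{-1}\sum_s\sgn(X_{as})x_s$, where the sum is over $\tau$ independent samples conditioned on $X_{as}\ne0$. It has mean $\sqrt{2/\pi}\,e_a$. The matrix $\E ww^T$ is diagonal, with $\E w_a^2\le1$ and $\E w_c^2=\theta/\tau$ for $c\neq a$.

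\begin{lemma}[All Rounds]\label{lem:rounds}
Let $\psi$ be the tensor after $R$ rounds, computed from independent aligned seeds and independent gates. Then $\E\|\psi\|_{(1)}^2\le C^l$ and $\E\psi_{a\cdots a}\ge C^{-l}$.
\end{lemma}

\begin{proof}
\textit{Upper Bound.} Take $\lambda=l/k$. Since $\lambda\le\theta$, all factors $\gamma_O(c)$ are at most $1$. Build the initial tensor by $\Phi_0=1$ and $\Phi_i=\Sym_i(\Phi_{i-1}\otimes\Gamma w_i)$, and put $T(y)=\|\Sym_i(\Phi_{i-1}\otimes y)\|_{(\lambda)}^2$. Formula \eqref{eq:polya} holds for one inserted vector, with the factor $(\mu_P(c)+1)/i$, and so do \eqref{eq:a} and \eqref{eq:b}. Given the earlier seeds,
\[
\E\|\Phi_i\|_{(\lambda)}^2\le T(\Gamma e_a)+\frac\theta\tau\sum_cT(\Gamma e_c)\le8T(e_a)+\frac{8\theta}\tau\sum_cT(e_c)\le\Big(8+\frac{72\,\theta n\lambda\sqrt\theta}{i}\Big)\|\Phi_{i-1}\|_{(\lambda)}^2 .
\]
The last factor is at most $Cl/i$, and the product of these factors over $i\le2l$ is at most $C^l$. By Lemma \ref{lem:gate}, a round multiplies the expected squared norm by at most $C^l(l^l/l!)^2\le(Ce^2)^l$, and it replaces $\lambda$ by $\min\{1,\tau\lambda\}$. Since $\tau^R\ge n$, we end with $\lambda=1$.

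\medskip\noindent\textit{Lower Bound.} Return to the whitened coordinates and put $f=(Be_a)^{\otimes2l}$. The mean gate is $\sum_{b\in\cS}(Be_b)^{\otimes2}((Be_b)^{\otimes2})^T$. Hence $\mathcal A=\Sym_{2l}(\E\cG)^{\otimes l}\Sym_{2l}$ is positive semidefinite, and $\mathcal A\succeq ff^T$. Independence and Jensen's inequality give
\[
\E\psi_{a\cdots a}=(2/\pi)^l\,f^T\mathcal A^Rf\ge(2/\pi)^l\,\|f\|^2\Big(\frac{f^T\mathcal Af}{\|f\|^2}\Big)^R\ge(2/\pi)^l\,\Gamma_{aa}^{2l(R+1)} .\qedhere
\]
\end{proof}

\subsection{Selection of Seeds and Gates}
The second moment in Lemma \ref{lem:rounds} may exceed the squared mean by a factor $C^l$, so a fixed choice could fail. This is why the algorithm keeps $\tau$ alternatives for every gate.

\begin{lemma}[A Good Tensor]\label{lem:select}
W.h.p.\ over parts 2 and 3, some choice of seeds and gates gives a tensor $\psi\neq0$ with
\begin{equation}\label{eq:good}
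\sum_I\theta^{s_1(I)/2}\,\tau^{J(I)}|\psi_I|^2\le C^l|\psi_{a\cdots a}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi$ be an aligned seed or a gate tensor $\widehat T$. We claim that, for an absolute constant $c_0>0$ and every complex linear functional $\ell$,
\begin{equation}\label{eq:small}
\Pr\big(|\ell(\Xi)|\ge\tfrac14|\ell(\E\Xi)|\big)\ge c_0 .
\end{equation}
For a seed, $w_a\ge\E w_a/2$ with constant probability. The other coordinates are symmetric and independent of $w_a$, so with probability at least $1/2$ they do not decrease $|\ell|$.

For a gate, averaging $\ell(\widehat T)$ over the phases leaves $Z=\sum_b\ell(e_b^{\otimes4})\widehat T_{bbbb}$. The variables $\widehat T_{bbbb}$ are independent. Each has fourth central moment at most $C(1+1/(m\theta))\le C$ times its squared variance. Thus $\E|Z|^4\le C(\E|Z|^2)^2$, and Paley--Zygmund gives $|Z|\ge|\E Z|/2$ with constant probability. Given everything except the phases, Fact \ref{fact:bonami} and Paley--Zygmund give $|\ell(\widehat T)|\ge|Z|/2$ with constant probability. This proves \eqref{eq:small}.

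Since $\theta N_1\ge\tau^7k$, part 2 contains w.h.p.\ at least $2l\tau^2$ samples with $X_{as}\ne0$. Condition on their locations. We then have $\tau$ independent copies of each of the $(R+2)l$ inputs, namely the aligned seeds and the gates.

The entry $\psi_{a\cdots a}$ is linear in each input. Start with every input set to its mean. One input at a time, substitute the first copy that keeps at least a quarter of the current value of $|\psi_{a\cdots a}|$. By \eqref{eq:small}, this procedure fails with probability at most $(R+2)l(1-c_0)^\tau=o(1)$. When it succeeds, Lemma \ref{lem:rounds} gives $|\psi_{a\cdots a}|\ge C^{-l}$.

Each selected input has its original law, conditioned on an event of probability at least $c_0$ given the earlier selections. Their joint density with respect to the original product law is therefore at most $c_0^{-(R+2)l}$. So the bound $\E\|\psi\|_{(1)}^2\le C^l$ still holds, with a larger $C$. Markov's inequality gives \eqref{eq:good}.
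\end{proof}

\subsection{Rounding}
For a complex symmetric matrix $M$, put $\|M\|_\circ^2=\E|\zeta^TM\zeta|^2$. The monomials $\zeta_c\zeta_d$ with $c\le d$ are orthogonal, so
\[
\|M\|_\circ^2=\sum_{c,d}\omega_{cd}|M_{cd}|^2,\qquad\omega_{cc}=\E|\zeta_c|^4\le C\theta,\qquad\omega_{cd}=8\theta^2\quad(c\ne d),
\]
and $\omega_{aa}\ge\theta$. The extra factor $\theta$ off the diagonal matches the discount in \eqref{eq:good}.

\begin{lemma}[A Good Matrix]\label{lem:probe}
Fix a symmetric $\psi\ne0$ that satisfies \eqref{eq:good}. W.h.p.\ over part 4, some choice of probes gives a normalized matrix $M=\alpha e_ae_a^T+\Delta$ with $1/4\le|\alpha|\le2$ and $\|\Delta\|_\circ^2=o(\theta)$.
\end{lemma}

\begin{proof}
\textit{Random Probes.} Define a probability distribution on tuples by
\[
\pi(I)\propto|\psi_I|^2\prod_{j=1}^l\omega_{I_{2j-1}I_{2j}} .
\]
Its normalizing constant is at least $\theta^l|\psi_{a\cdots a}|^2$. Every value that occurs once lies in an off-diagonal pair, so the product is at most $(C\theta)^l\theta^{s_1(I)/2}$. By \eqref{eq:good}, $\E_\pi\tau^{J}\le C^l$. Jensen's inequality gives $\E_\pi J\le\varepsilon l$, where $\varepsilon=\log C/\log\tau=o(1)$. The $l$ pairs are exchangeable under $\pi$, so $\pi\{(I_1,I_2)\ne(a,a)\}\le\varepsilon$.

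Let $M'=\psi(\cdot,\cdot,\zeta^{(2)},\zeta^{(2)},\dots,\zeta^{(l)},\zeta^{(l)})$ for independent copies $\zeta^{(j)}$ of $\zeta$, and put $\Delta'=M'-M'_{aa}e_ae_a^T$. By orthogonality, the last inequality says that $\E\|\Delta'\|_\circ^2\le\varepsilon\,\E\|M'\|_\circ^2$. Let $\nu$ be the law of the probes reweighted in proportion to $\|M'\|_\circ^2$. Then $\E_\nu[\|\Delta'\|_\circ^2/\|M'\|_\circ^2]\le\varepsilon$. With $\nu$-probability at least $1-\sqrt\varepsilon$, it follows that
\begin{equation}\label{eq:Mprime}
M'_{aa}\neq0,\qquad\|\Delta'\|_\circ^2\le C\sqrt\varepsilon\,\theta\,|M'_{aa}|^2 .
\end{equation}

\noindent\textit{Probes from the Batches.} We show that the batches contain an approximate draw from $\nu$. Under $\nu$, the density of a probe given the earlier ones, relative to the law of $\zeta$, has the form
\[
\rho(\zeta)=\sum_i|\zeta^TM_i\zeta|^2,\qquad\sum_i\|M_i\|_\circ^2=1 .
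\]
To see this, expand in orthogonal monomials of the remaining variables.

If $\|M\|_\circ=1$, the average of $|\zeta^TM\zeta|^2$ over the phases is a convex combination of the variables $|\zeta_c\zeta_d|^2/\E|\zeta_c\zeta_d|^2$. Each of them has $q$-th moment at most $C_q\theta^{-2(q-1)}$. Fact \ref{fact:bonami} and Minkowski's inequality give $\E\rho^q\le C_q\theta^{-2(q-1)}$. For a large constant $q=q(\delta)$,
\[
\E\big[\rho\,\mathbf 1\{\rho>\tau\theta^{-2}\}\big]\le C_q\tau^{-(q-1)}\le n^{-2}.
\]
Go through batch $j$, accepting a sample with probability $\min\{1,\rho\theta^2/\tau\}$, and stop at the first acceptance. As $m\ge\tau^6\theta^{-2}$, some sample is accepted with probability at least $1-e^{-\tau}$. Its law is within $n^{-2}$ of the target in total variation. Doing this for $j=2,\dots,l$ produces probes that satisfy \eqref{eq:Mprime} w.h.p.

\medskip\noindent\textit{Normalization.} A sample of batch 1 has $|\zeta_a|^2\in[1,2]$ with probability at least $c\theta$. By \eqref{eq:Mprime}, it has $|\zeta^T\Delta'\zeta|>|M'_{aa}|/2$ with probability $o(\theta)$. Since $m\theta\to\infty$, w.h.p.\ some sample in the batch has $|\zeta^TM'\zeta|/|M'_{aa}|\in[1/2,4]$. We take it as the first probe.
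\end{proof}

\subsection{Symmetrized Search Recovery Proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the matrix $M$ given by Lemmas \ref{lem:select} and \ref{lem:probe}. It is independent of part 5. The algorithm computes $K=BK_0B^T$, where $K_0$ is the average of $\overline{\clip(\zeta^TM\zeta)}\,\zeta\zeta^T$ over $\lfloor N_1/2\rfloor$ independent copies of $\zeta$.

Since $\E\zeta_c=\E\zeta_c^2=0$ for all $c$,
\[
\E\big[\overline{\clip(\alpha\zeta_a^2)}\,\zeta\zeta^T\big]=\kappa\,e_ae_a^T,\qquad|\kappa|=\E\big[|\zeta_a|^2\min\{1,|\alpha||\zeta_a|^2\}\big]\ge c\theta .
\]
The function $\clip$ is $1$-Lipschitz, and $\E|u^T\zeta|^4\le C\theta$ for every unit vector $u$. Cauchy--Schwarz therefore gives
\[
\|\E K_0-\kappa e_ae_a^T\|\le C\sqrt\theta\,\|\Delta\|_\circ=o(\theta).
\]
Next, $\|\E[\|\zeta\|^2\zeta\zeta^*]\|\le C\theta k$. Binomial and chi-square tail bounds give $\E\max_s\|\zeta_s\|^4\le Ck^2$, because $k\ge\sqrt n$ and $N_1\le n^3$. By Fact \ref{fact:tropp},
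\[
\E\|K_0-\E K_0\|\le C\theta\Big(\sqrt{\frac{n\log n}{N_1}}+\frac{n\log n}{N_1}\Big)=o(\theta).
\]
Thus w.h.p.\ $K$ is within $o(\theta)$ of $\kappa(Be_a)(Be_a)^T$ in operator norm. Its top left singular vector is then within $o(1)$ of $Be_a$, up to a complex phase. Either its real or its imaginary part is proportional to $B(e_a+v^0)$ with $v^0_a=0$ and $\|v^0\|=o(1)$.

Lemma \ref{lem:LP}, applied with dictionary $B$, holds for all such vectors at once. The block therefore finds $X_a$ with probability at least $0.9-o(1)$. The $\tau$ blocks are independent, so all sparse rows are found with probability at least $1-n2^{-\tau}$. Lemma \ref{lem:zero} removes all other candidates.
\end{proof}

\section{Low-Degree Impossibility}\label{sec:low}
\begin{proof}[Proof of Theorem \ref{thm:low}]
Divide $Y$ by $\sqrt\theta$. Under $\mathbb Q$ the samples are standard Gaussian. Under $\mathbb P$ there is a uniformly random unit vector $u$ along which each sample has the law of $\sigma G$, where $\sigma^2\sim\mathrm{Ber}(\theta)/\theta$ and $G\sim N(0,1)$.

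Let $\mathsf h_j$ be the orthonormal Hermite polynomials and put $\eta_j=\E\,\mathsf h_j(\sigma G)$. The odd coefficients vanish, and
\[
\eta_{2j}=\frac{(2j-1)!!}{\sqrt{(2j)!}}\,\E(\sigma^2-1)^j .
\]
Hence $\eta_2=0$ and $\eta_{2j}^2\le4\theta^{2-2j}$ for $j\ge2$. Given $u$, the expectation of a polynomial of degree at most $D$ is its $L^2(\mathbb Q)$ inner product with $\sum_{|\alpha|\le D}\prod_s\eta_{\alpha_s}\mathsf h_{\alpha_s}(\langle u,y_s\rangle)$. With $u'$ an independent copy of $u$, this gives
\[
\mathrm{Adv}_{\le D}^2=\sum_{\alpha\in\mathbb N^N,\ |\alpha|\le D}\E\langle u,u'\rangle^{|\alpha|}\prod_s\eta_{\alpha_s}^2 .
\]
Consider the nonzero terms with $|\alpha|=2t>0$ and with $i$ nonzero coordinates, so that $i\le t/2$. There are at most $(eN/i)^i2^t$ of them, and $\E\langle u,u'\rangle^{2t}\le(2t/n)^t$. Their sum is at most
\[
\Big(\frac{4t}{n\theta^2}\Big)^t\Big(\frac{4eN\theta^2}i\Big)^i\le\Big(\frac{4t}{n\theta^2}\Big)^t\Big(\frac{8eN\theta^2}t\Big)^{t/2}=\Big(\frac{128e\,tN}{k^2}\Big)^{t/2}.
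\]
The inequality holds because the second factor increases in $i$ for $i\le4N\theta^2$, and $t\le k^2/N\le N\theta^2$. We conclude that
\[
\mathrm{Adv}_{\le D}^2\le1+\sum_{t\ge2}t\,\Big(\frac{64e\,DN}{k^2}\Big)^{t/2}=1+O(DN/k^2).\qedhere
\]
\end{proof}

\appendix
\section{Appendix}
\subsection{Zero Test Proof}\label{app:zero}
\begin{proof}[Proof of Lemma \ref{lem:zero}]
Say that a set of rows \textit{touches} a column if one of the rows is nonzero there. By Chernoff and union bounds, w.h.p.\ the following hold.
\begin{itemize}
\item Each sparse row touches between $1$ and $1.25\,\theta N$ columns, and each Gaussian row touches all $N$.
\item Any two rows touch at least $1.4\,\theta N$ columns, since $2\theta-\theta^2\ge1.5\,\theta$.
\item Any $\lceil4/\theta\rceil$ rows touch at least $0.9N$ columns. There are only $\exp(O(\sqrt n\log n))$ such sets.
\end{itemize}
The first property settles the case where $z$ has one nonzero coordinate.

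Condition on the $\beta$'s. Fix a set $U$ of $j\ge2$ rows, and $j$ columns that it touches. Suppose that some $z$ with support exactly $U$ is orthogonal to all these columns. Up to scale, $z$ has $j-1$ free parameters. In each of the $j$ columns, one nonzero entry is a smooth function of $z$ and the other entries. Such matrices thus lie in a smooth image of a space of lower dimension, and they have probability zero.

Almost surely, then, every $z$ with support $U$ is orthogonal to fewer than $j$ of the columns touched by $U$. If $j<\lceil4/\theta\rceil$, the row $z^TX$ has at least $1.4\,\theta N-4\sqrt n$ nonzero entries. Otherwise it has at least $0.9N-n$. For large $n$, both numbers exceed $1.25\,\theta N$.
\end{proof}

\subsection{Whitening Proof}\label{app:white}
\begin{proof}[Proof of Lemma \ref{lem:white}]
Restrict $X$ to part 1 and put $\widehat C=XX^T/(\theta N_1)$. Then $\Gamma=A^T(A\widehat CA^T)^{-1}A=\widehat C^{-1}$. We have $\|\E[\|x_s\|^2x_sx_s^T]\|\le C\theta k$ and $\E\max_s\|x_s\|^4\le Ck^2$. Fact \ref{fact:tropp} gives $\E\|\widehat C-I\|^2\le Cn\log n/N_1$. So w.h.p.\ $\|\widehat C-I\|^2\le n\chi/16=o(1)$, and then $\|H\|\le2\|\Gamma-I\|\le4\|\widehat C-I\|\le\sqrt{n\chi}$.

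For the entrywise bound, fix $b\ne c$ and leave these two rows out. Let $\Pi$ be the projection onto the orthogonal complement of the remaining rows. It is independent of $X_b$ and $X_c$. The Schur complement formula gives
\[
|\Gamma_{bc}|=(\Gamma_{bb}\Gamma_{cc}-\Gamma_{bc}^2)\frac{|X_b\Pi X_c^T|}{\theta N_1}\le\frac{4|X_b\Pi X_c^T|}{\theta N_1}.
\]
Given $\Pi$ and the $\beta$'s, $X_b\Pi X_c^T$ is a Gaussian bilinear form. Its matrix has squared Frobenius norm $\sum_s\beta_{bs}p_s$, where $p_s=\sum_t\Pi_{st}^2\beta_{ct}\in[0,1]$. Except with probability $\exp(-\Omega(\theta^2N_1))$, Chernoff bounds give first $\sum_sp_s\le\sum_t\beta_{ct}\le2\theta N_1$, and then $\sum_s\beta_{bs}p_s\le4\theta^2N_1$. Note that $\theta^2N_1\ge\tau^7$.

A Gaussian bilinear form is subexponential at the scale of its Frobenius norm. Hence $|X_b\Pi X_c^T|\le C\theta\sqrt{N_1}\log n$ with probability at least $1-n^{-3}$. By a union bound, w.h.p.\ $\Gamma_{bc}^2\le C(\log n)^2/N_1\le\chi$ for all $b\neq c$.
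\end{proof}

\begin{thebibliography}{99}
\bibitem[Adamczak(2016)]{Ada} R.~Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. \textit{JMLR}, 2016.
\bibitem[Arora et~al.(2014)]{ABGM} S.~Arora, A.~Bhaskara, R.~Ge, and T.~Ma. More algorithms for provable dictionary learning. arXiv:1401.0579, 2014.
\bibitem[Barak et~al.(2014)]{BKS14} B.~Barak, J.~Kelner, and D.~Steurer. Rounding sum-of-squares relaxations. \textit{STOC}, 2014.
\bibitem[Barak et~al.(2015)]{BKS15} B.~Barak, J.~Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \textit{STOC}, 2015.
\bibitem[B{\l}asiok and Nelson(2016)]{BN} J.~B{\l}asiok and J.~Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. \textit{ICALP}, 2016.
\bibitem[Demanet and Hand(2014)]{DH} L.~Demanet and P.~Hand. Scaling law for recovering the sparsest element in a subspace. \textit{Information and Inference}, 2014.
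\bibitem[Diakonikolas and Kane(2022)]{DK} I.~Diakonikolas and D.~Kane. Non-Gaussian component analysis via lattice basis reduction. \textit{COLT}, 2022.
\bibitem[Ding et~al.(2024)]{DKWB} Y.~Ding, D.~Kunisky, A.~Wein, and A.~Bandeira. Subexponential-time algorithms for sparse PCA. \textit{Foundations of Computational Mathematics}, 2024.
\bibitem[Dumitriu et~al.(2026)]{DFW} I.~Dumitriu, JD~Flynn, and Z.~Wang. Distinguishability and recovery for a doubly sparse spiked Wigner model. arXiv preprint, 2026.
\bibitem[Guruswami et~al.(2024)]{GHR} V.~Guruswami, J.-T.~Hsieh, and P.~Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. \textit{FOCS}, 2024.
\bibitem[Hastings(2020)]{Has} M.~Hastings. Classical and quantum algorithms for tensor principal component analysis. \textit{Quantum}, 2020.
\bibitem[Hopkins et~al.(2016)]{HSSS} S.~Hopkins, T.~Schramm, J.~Shi, and D.~Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \textit{STOC}, 2016.
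\bibitem[Kunisky et~al.(2019)]{KWB} D.~Kunisky, A.~Wein, and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Mao and Wein(2021)]{MW} C.~Mao and A.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem[Novikov and White(2022)]{NW} A.~Novikov and S.~White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855, 2022.
\bibitem[O'Donnell(2014)]{OD} R.~O'Donnell. \textit{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Spielman et~al.(2012)]{SWW} D.~Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. \textit{COLT}, 2012.
\bibitem[Sun et~al.(2017)]{SQW} J.~Sun, Q.~Qu, and J.~Wright. Complete dictionary recovery over the sphere I and II. \textit{IEEE Transactions on Information Theory}, 2017.
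\bibitem[Tropp(2016)]{Tro} J.~Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \textit{High Dimensional Probability VII}, 2016.
\bibitem[Wein et~al.(2019)]{WEM} A.~Wein, A.~El~Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. \textit{FOCS}, 2019.
\bibitem[Zadik et~al.(2022)]{ZSWB} I.~Zadik, M.~J.~Song, A.~Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. \textit{COLT}, 2022.
\bibitem[Zhai et~al.(2020)]{Zhai} Y.~Zhai, Z.~Yang, Z.~Liao, J.~Wright, and Y.~Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. \textit{JMLR}, 2020.
\end{thebibliography}

\end{document}
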